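# Verification Without Payments: What Revocable AI Access Can Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Xiao and Vishnoi showed that a rational worker who is given AI may delegate too much and verify too little. We ask how much of the resulting loss an institution can prevent when it cannot change pay, does not observe verification, and knows neither the AI's accuracy nor the worker's ability to verify. Its only instrument is to switch AI access on or off in response to task outcomes. We assume a long sequence of tasks, a patient risk-neutral worker, known stakes, and commitment.

Let $m$ be the factor by which the institution values success, relative to effort, more than the worker does. Let $\kappa$ be the ratio between a known upper bound on the institution's loss from manual work and a known lower bound on the worker's, both in units of effort. Under free access, the institution's loss can be $m$ times the first-best loss. We give a randomized access policy that asymptotically guarantees the factor

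$$
R(\kappa)=\begin{cases}\big(1-\kappa^{-1/(\kappa-1)}\big)^{-1}, & 1\le\kappa\le 2,\\ \kappa, & \kappa\ge 2,\end{cases}\qquad R(1)=\frac{e}{e-1}.
$$

The guarantee holds for every exogenous sequence of bounded-cost tasks and AI systems. When the manual workflow is known, lower bounds in the model of Huang et al. show that this factor is optimal for $\kappa\ge2$ and within $4/m$ of optimal otherwise, even among policies that observe verification effort. For a known manual workflow we also give policies that asymptotically downgrade no worker, and we find the exact optimal factor in the limit of highly capable AI.

## 1 Introduction

A worker who uses AI decides how carefully to check its output. She bears the effort of checking, while much of the damage from a missed error falls on her institution. Huang, Xiao and Vishnoi [12] formalized this conflict. They define worker quality as the institution's utility at the worker's preferred workflow. They show that access to AI can lower it, as can an improvement in the AI.

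The next question is what the institution can do. The standard remedy is to raise the worker's stake in the outcome, but salaries and liability are often fixed. It is also hard to tailor a remedy to the technology, because verification ability is private and the AI keeps changing.

The model of [12] suggests another instrument. The worker over-delegates because manual execution is costly. For the same reason she values access to AI, and the institution controls that access. Withdrawing it is an awkward penalty, however. It hurts the institution too, and its force depends on how much the worker gains from AI, which the institution does not know. We determine how well this instrument can work in the worst case.

**Related work.** The interventions in [12] change abilities, AI capability or rewards, and their effects vary across workers. Gans [8] also derives over-delegation from private effort costs. Bastani and Cachon [1] and Yin, Su and Li [21] show that accuracy-based payments must diverge to sustain a fixed effort as AI errors become rare. Yin et al. avoid this with bonuses on planted errors. We use neither bonuses nor planted errors. Our target is the first-best loss rather than a fixed effort, so their impossibility results do not apply.

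Future discretion is a familiar substitute for money [9, 16, 17], and review phases and quotas go back to [20, 13]. Those mechanisms are designed for a known environment. Robust contracts [4, 5, 14] allow an unknown action set but use transfers. Prior-free repeated mechanisms [3, 6] compete with the best fixed policy, and He et al. [11] study one-shot delegation without priors. We know of no earlier guarantee against the first best that uses access alone, with an unknown and changing action set.

Several of our tools are borrowed. Revocation is a form of money burning [10]. Randomizing an incentive parameter and integrating an envelope formula is familiar from randomized robust contracts. For $\kappa=1$ and very rare errors, our problem takes the form of randomized ski rental, and our constants reduce to those of [15, 18]. We handle changing tasks with a random time scale, as in selective prediction [7, 19], and with Blackwell approachability [2].

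**Our contributions.**

- We give an outcome-based access policy with asymptotic ratio $R(\kappa)$ to the first-best loss (Theorem 3.1). It needs only the stakes and two bounds on manual performance. The ratio depends on the misalignment $m$ only through $\kappa$.
- For a known manual workflow, we prove a lower bound within the model of [12] that matches for $\kappa\ge2$ and matches up to $4/m$ otherwise (Theorem 3.2). It applies even when workflows are observed.
- For a known manual workflow with $\kappa>1$, we show that quality degradation can be asymptotically eliminated. We determine the best ratio under this requirement up to a factor $1-1/m$. For $\kappa\ge2$ the requirement costs nothing (Theorem 3.3).
- For a known manual workflow and general tasks, we find the exact optimal ratio, for all $m$ and $\kappa$, as the first-best loss becomes small compared with the manual loss (Theorem 3.4).

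## 2 Model

**Action space and workflow.** A *workflow* is a pair $(q,C)$ consisting of a failure probability and an expected cost. A *task* is a compact set $A\subset[0,1]\times[0,\bar C]$ of workflows with a distinguished *manual* workflow $(q_0,C_0)\in A$. Our policies do not depend on the bound $\bar C$.

In [12] the worker chooses a delegation probability $d$ and a verification effort $s$, both in $[0,1]$, and

$$
\begin{aligned}
q&=(1-d)(1-p_w)+d(1-p_a)\big(1-\phi(s)p_w\big),\\
C&=(1-d)C_w+d\big(C_a+C_v(s)+(1-p_a)\phi(s)C_w\big).
\end{aligned}\tag{1}
$$

Here $p_w,p_a$ are the success rates of the worker and the AI, and $C_w,C_a$ are their execution costs. The function $\phi$ is the detection probability and $C_v$ is the verification cost. Manual work is $d=0$. A *basic instance* repeats one task of the form (1). General tasks also cover repeated prompting, partial repair, false alarms and a choice among AI systems.

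**Worker and institutional utility.** As in [12], the worker gains $b_W$ from success and loses $\ell_W$ from failure. The institution has stakes $b_I,\ell_I$ and gives weight $\xi>0$ to cost. With $w=b_W+\ell_W>0$ and $B=b_I+\ell_I$,

$$U_W=b_W-(wq+C),\qquad U_I=b_I-(Bq+\xi C).$$

We call the terms in parentheses the two parties' *losses*. The institutional dominance assumption of [12] says that $m:=B/(\xi w)>1$.

**Assumption 2.1 (Manual record).** The institution knows $w,B,\xi$, and numbers $\mu>0$ and $\kappa\ge1$ such that every task satisfies
$$wq_0+C_0\ge\mu,\qquad Bq_0+\xi C_0\le\kappa\,\xi\mu .$$

We say that *the manual workflow is known* if all tasks share one manual workflow, the institution knows it, and both inequalities are equalities. In that case $\kappa=1+(m-1)wq_0/\mu\in[1,m]$. Thus $\kappa$ is small when unaided errors are rare enough, even if $m$ is large.

**Normalization.** Put $\gamma=(m-1)w/\mu$ and represent a workflow by
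$$z=(\lambda,\eta),\qquad \lambda=(wq+C)/\mu,\qquad \eta=\gamma q .$$
The worker's loss is $\mu\lambda$ and the institution's is $\xi\mu(\lambda+\eta)$. So $\eta$ is the harm that the worker ignores. Every workflow has $\lambda+\eta\le m\lambda$. The manual workflow $z_0=(\lambda_0,\eta_0)$ satisfies
$$\lambda_0\ge1,\qquad \lambda_0+\eta_0\le\kappa,\tag{2}$$
and $z_0=(1,\kappa-1)$ when it is known.

**Access policies.** Tasks $A_1,\dots,A_T$ arrive in order. The sequence is exogenous and otherwise arbitrary, and it may be deterministic or random. The worker knows its distribution, sees each task on arrival, and may have any exogenous advance information. Given the tasks, her information and the past, a workflow $(q,C)$ fails with probability $q$.

The institution observes only successes and failures. It commits to a *policy* that turns AI access on or off before each task. Without access the worker must work manually. She minimizes her expected total loss and breaks ties arbitrarily. She can always work manually, so no policy leaves her worse off than before AI.

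**Worker quality.** Let $L$ be the expected average of $\lambda+\eta$ over the workflows she uses. Let
$$L^\star=\mathbb E\,\frac1T\sum_t\min_{A_t}(\lambda+\eta)$$
be the first-best value, and let $L_0$ be the value under manual work. The corresponding qualities are $Q=b_I-\xi\mu L$, and likewise $Q^\star$ and $Q_0$. On a basic instance with free access, $Q$ and $Q_0$ are the quantities $Q(W)$ and $Q_0(W)$ of [12].

A policy has *ratio* $r$ on a class of instances if $L\le rL^\star+o(1)$ as $T\to\infty$. In our upper bounds the $o(1)$ is uniform over task sequences and best responses. Our lower bounds allow it to depend on the instance.

## 3 Theoretical results

Define
$$D(k)=1+(\kappa-1)k,\qquad F(k)=D(k)^{1/(\kappa-1)},\qquad \Lambda=F(1),$$
with $F(k)=e^k$ when $\kappa=1$. Then $DF'=F$, and $f_\kappa=F'/(\Lambda-1)$ is a probability density on $(0,1]$. The density $f_2$ is uniform. For $\kappa\le2$ we have $R(\kappa)=\Lambda/(\Lambda-1)$.

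**The license policy.** The policy has a tolerance $c>0$ and a density $f$ on $(0,1]$. For large $T$, let $J$ be the largest integer with $J^{J+1}\le T$, and let $\sigma=1/\ln J$.

1. Independently draw an exponent $k\sim f$ and a block length $n$ uniform on $\{J,J^2,\dots,J^J\}$. Announce both.
2. Split the first $J^J\lfloor T/J^J\rfloor$ tasks into blocks of length $n$. Give no access on the remaining tasks, of which there are at most $T/J$.
3. Let $N_t$ count the failures among the first $t$ tasks of a block. Give access on its $t$-th task if and only if access was given on all its earlier tasks and
$$\gamma N_{t-1}\le c\,t\big(1-(t/n)^{1/k}\big)+\sigma n .\tag{3}$$

A worker who runs at harm rate $\eta$ therefore keeps AI for about a fraction $(1-\eta/c)_+^k$ of each block.

**Theorem 3.1 (Guarantee from access alone).** Under Assumption 2.1, the license policy with $c=1$ and $f=f_{\min\{\kappa,2\}}$ has ratio $R(\kappa)$ on all task sequences. That is,
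$$b_I-Q\le R(\kappa)\,(b_I-Q^\star)+o(1).$$

One policy thus serves every verification ability, every exogenous path of AI progress, and every execution ability consistent with Assumption 2.1. The benchmark is an institution that knows each task and dictates each workflow.

**Theorem 3.2 (Limits of all access policies).** Fix a known manual workflow with $p_w>0$ and $\mu\le w$. On basic instances:

- **(a)** Free access has ratio at least $1/\big(1-p_w(1-1/m)\big)\ge m/\kappa$.
- **(b)** Every policy has ratio at least
$$\max\Big\{\kappa,\ \frac{\Lambda}{\Lambda-p_w(1-1/m)}\Big\}.$$
This holds even if the policy knows $p_a$, observes $(d,s)$ on every task, and exchanges messages with the worker.

Hence the optimal ratio equals $R(\kappa)$ for $\kappa\ge2$ and lies in $[R(\kappa)-4/m,\,R(\kappa)]$ for $\kappa\le2$.

The condition $\mu\le w$ follows from the standing assumption in [12] that pre-AI utility is nonnegative. For an example, take $w=1$, $p_w=0.995$, $C_w=0.495$ and $m=51$, so that $\kappa=1.5$. Free access has ratio above $40$. The license policy has ratio $1.8$, and no policy has ratio below $1.76$.

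A good ratio still allows some workers to fall below their pre-AI quality. The next result shows how to prevent this, and at what price.

**Theorem 3.3 (No worker is downgraded).** Suppose the manual workflow is known and $\kappa>1$. Consider the license policy with uniform $f$ and $0<c\le\kappa-1$.

- **(a)** On all task sequences, $Q\ge Q_0-o(1)$.
- **(b)** With $c=\min\{1,\kappa-1\}$, the policy has ratio $\max\{\kappa,\ \kappa/(\kappa-1)\}$.
- **(c)** With $c=\kappa-1$ and one repeated task $A$,
$$L_0-L\ge\min\{\kappa,2\}\cdot\max_{A}\,(1-\lambda)_+(1-q/q_0)_+-o(1).$$

Conversely, let $p_w>0$. Every outcome-based policy with $Q\ge Q_0-o(1)$ on all basic instances has ratio at least $\max\{\kappa,\ (1-1/m)\kappa/(\kappa-1)\}$.

For $\kappa\ge2$, the policy in (b) is that of Theorem 3.1. Part (c) gives a strict quality gain whenever some workflow is more accurate than manual work and the worker prefers it to manual work. She need not choose that workflow under free access.

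**Theorem 3.4 (Highly capable AI).** Let $0<\delta<1$, and consider sequences satisfying Assumption 2.1 in which every task has $\min_{A_t}(\lambda+\eta)\le\delta$. Put
$$\rho=\frac{\Lambda}{\Lambda-1+1/m}.$$
A policy that does not depend on $\delta$ has ratio $\rho\cdot\frac1\delta\ln\frac1{1-\delta}$ on this class. If the manual workflow is known, no policy has ratio below $\rho$ on the class, and free access has ratio exactly $m$. The optimal ratio then tends to $\rho$ as $\delta\to0$.

These guarantees are asymptotic. A simpler rule gives an explicit finite-horizon bound with a larger constant.

**Proposition 3.5 (Fixed suspensions).** Suppose the manual workflow is known. After each failure on a task with access, withhold access for the next $n\ge1$ tasks. With $k=n/\gamma$,
$$L\le(\kappa+1/k)\max\{1,k\}\,L^\star+\gamma/T .$$
In particular, if $\gamma$ is an integer, then $n=\gamma$ gives ratio $\kappa+1$.

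### 3.1 Overview of the proofs

**A static problem.** A *profile* is a pair $\Pi=(K,z_0)$, where $K$ is a compact convex set of normalized workflows and $z_0\in K$ satisfies (2). The profile of a task consists of its convex hull and its manual workflow. We average profiles by Minkowski addition and measure their distance by
$$\operatorname{dist}(\Pi,\Pi')=d_H(K,K')+|z_0-z_0'|,$$
where $d_H$ is the Hausdorff distance. The space of profiles is compact. The function $\operatorname{opt}(\Pi)=\min_K(\lambda+\eta)$ is continuous and commutes with averaging.

Write $y=1-\eta/c$. A *plan* is a pair $(x,z)\in[0,1]\times K$, in which the worker uses $z$ on a fraction $x$ of the tasks. It is *feasible* if $x\le y_+^k$. The worker's gain and the institution's loss are
$$g=x(\lambda_0-\lambda),\qquad I=x(\lambda+\eta)+(1-x)(\lambda_0+\eta_0).$$
The largest feasible gain is $G(\Pi,k)=\max_K y_+^k(\lambda_0-\lambda)_+$, which is jointly continuous for $k>0$. A feasible plan that attains it is *optimal*. Let $\Psi(\Pi,k)$ be the largest value of $I$ over optimal plans.

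**Lemma 3.6 (Reduction).** Let $\mathcal C$ be a closed set of profiles that is closed under averaging and contains every task profile $\Pi_t$. Let $\Gamma:\mathcal C\to\mathbb R$ be continuous and commute with averaging. If $\mathbb E_{k\sim f}\Psi(\Pi,k)\le\Gamma(\Pi)$ on $\mathcal C$, then the license policy satisfies
$$L\le\mathbb E\,\frac1T\sum_t\Gamma(\Pi_t)+o(1).$$

**To Theorem 3.1.** Access multiplies the worker's gain, so the power rule makes the logarithm of her objective linear in $k$. For $c=1$ and $\operatorname{opt}(\Pi)<1$, define
$$P(k)=-\ln\max_K\,(1-\lambda)_+\,y_+^k\qquad(k>0).\tag{4}$$
This is a minimum of affine functions with nonnegative coefficients. It is therefore concave, nondecreasing and nonnegative. Where it is differentiable, every maximizer in (4) has $y=e^{-P'(k)}$. The next lemma bounds the institution's loss in terms of $P$ and $P'$.

**Lemma 3.7 (Loss bound).** Let $c=1$ and $\chi(X)=1-e^{-X}$.

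- **(a)** If $\operatorname{opt}(\Pi)\ge1$, then $\Psi\le\Omega(k)\operatorname{opt}(\Pi)$, where $\Omega(k)=\kappa+\frac{(2-\kappa)_+}{2k+1}$.
- **(b)** If $\operatorname{opt}(\Pi)<1$ and $a=P'(k)$ exists, then
$$
\Psi\le\begin{cases}\chi(P)+(\kappa-1)\,\chi\big((k+1)a\big)+\frac{2-\kappa}{2k+1}\,\chi\big((2k+1)a\big),&\kappa\le2,\\[3pt]
\chi(P)+\chi\big((k+1)a\big)+(\kappa-2)\,\chi(ka),&\kappa\ge2.\end{cases}\tag{5}
$$

If each $\chi(X)$ is replaced by $X$, both lines of (5) become $P+DP'$. The density $f_\kappa$ turns this into a total derivative:
$$\mathbb E_{f_\kappa}[P+DP']=\frac{\int_0^1(FP)'\,dk}{\Lambda-1}=\frac{\Lambda P(1)-P(0+)}{\Lambda-1}.\tag{6}$$
Jensen's inequality then handles the nonlinear terms without loss in the constant.

**To Theorem 3.2.** We take an accurate AI and workers who differ only in their cost of verification. Each can imitate the others. Inducing a cheap verifier to check therefore requires withholding AI from an expensive verifier who does not check. These constraints give a differential inequality whose solution is the lower bound.

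## 4 Omitted proofs and details from Section 3

### 4.1 Proof of Theorem 3.1: Guarantee from access alone

By Lemma 3.6, it suffices to prove $\mathbb E\Psi\le R\cdot\operatorname{opt}$ for every profile, where $R=R(\kappa)$.

**Step 1: $\mathbb E\,\Omega\le R$.** This is an equality for $\kappa\ge2$. Otherwise let $\nu=\kappa-1\in[0,1)$. The density $f_\kappa$ is nondecreasing, so
$$\mathbb E\frac1{2k+1}\le\frac{\ln3}{2}<0.55 .$$
Thus $\mathbb E\,\Omega\le1+\theta$ with $\theta=0.55+0.45\nu\le1$. It remains to show that $\Lambda\le1+1/\theta$. We have
$$\ln\Big(1+\frac1\theta\Big)-\ln\Lambda=\int_0^1\Big(\frac1{\theta+t}-\frac1{1+\nu t}\Big)dt=(1-\nu)\int_0^1\frac{0.45-t}{1+t}\,h(t)\,dt,$$
where $h(t)=\frac{1+t}{(\theta+t)(1+\nu t)}$ is positive and nonincreasing. The last integral is at least $h(0.45)(1.45\ln2-1)>0$.

Together with Lemma 3.7(a), this settles the case $\operatorname{opt}\ge1$.

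**Step 2: $\operatorname{opt}<1$.** Evaluating (4) at a first-best workflow $(\lambda^\star,\eta^\star)$ gives
$$\chi(P(1))\le1-(1-\lambda^\star)(1-\eta^\star)\le\operatorname{opt}.\tag{7}$$

Let $\kappa\le2$. The three coefficients in the first line of (5) are nonnegative and sum to $\Omega(k)$. The expectation of that line is therefore the integral of $\chi(X)$ against a positive measure of mass $\mathbb E\,\Omega\le R$. By (6), the integral of $X$ against this measure is at most $RP(1)$. Add mass at $X=0$ to make the total mass $R$. Since $\chi$ is increasing and concave with $\chi(0)=0$, Jensen's inequality gives
$$\mathbb E\Psi\le R\,\chi(P(1))\le R\cdot\operatorname{opt}.$$

Let $\kappa\ge2$, so that $k$ is uniform. The first two terms in the second line of (5) form the expression for $\kappa=2$. By the same argument, their expectation is at most $2\chi(P(1))$. Concavity and $P\ge0$ give $ka\le P(k)\le P(1)$, so the third term is at most $(\kappa-2)\chi(P(1))$. Now apply (7). ∎

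### 4.2 Proof of Theorem 3.2: Limits of all access policies

**The bound $\kappa$.** Take $p_a=1$ and $C_a=(1+\varepsilon)\mu$. Delegation gives $\lambda\ge1+\varepsilon$, so under any policy the worker always works manually. Thus $L=\kappa$ and $L^\star\le1+\varepsilon$. Let $\varepsilon\to0$.

**A family of verifiers.** Let $h=w/\mu\ge1$. For small $\varepsilon>0$ and a type $\theta\in(0,\kappa+2]$, set $p_a=1-\varepsilon$, $C_a=0$ and
$$\phi(s)=s+\varepsilon s(1-s),\qquad C_v(s)=\varepsilon\mu\,(h-1+\gamma p_w\theta)(s+\varepsilon s^2).$$
These functions satisfy the regularity conditions of [12]. Put $\Delta=\varepsilon\gamma p_w$, and define $\omega>0$ by
$$\frac1{1+\omega}=\frac{\gamma p_w}{h+\gamma}=p_w(1-1/m).$$
By (1), delegation with effort $s$ gives
$$\lambda=\varepsilon h+\Delta\theta s+O(\varepsilon^2),\qquad \lambda+\eta=\Delta\big(1+\omega+(\theta-1)s\big)+O(\varepsilon^2).\tag{8}$$
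Hence $L^\star=\Delta(\omega+\min\{\theta,1\})+O(\varepsilon^2)$.

**Part (a).** Under free access, the effort of a fixed type tends to $0$ as $\varepsilon\to0$. Then letting $\theta\to0$ gives the ratio $(1+\omega)/\omega$, which is the stated bound. Also $\kappa-1=\gamma(1-p_w)\ge(m-1)(1-p_w)$, so
$$p_w(1-1/m)\ge1-\kappa/m.\tag{9}$$

**Incentive constraints.** Suppose that for each small $\varepsilon$ some policy has ratio $r$ for all types. Fix a best response for each type. Let $v_\theta$ be the expected average of $d_ts_t$, and let $\Delta u_\theta$ be the expected average of $1-d_t$. Since $L\ge\kappa\Delta u_\theta$, we have $\limsup_T u_\theta\le r(1+\omega)$.

All types have the same actions and the same outcome distributions. Any type can therefore copy the actions and messages of type $\theta'$ and obtain the statistics $(v_{\theta'},u_{\theta'})$.

By a diagonal argument, pass to limits for all rational types, first as $T\to\infty$ and then as $\varepsilon\to0$. Dividing the losses given by (8) by $\Delta$, we find that the limits satisfy
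$$\theta v_\theta+u_\theta\le\theta v_{\theta'}+u_{\theta'},\tag{10}$$
$$1+\omega+(\theta-1)v_\theta+\kappa u_\theta\le r\big(\omega+\min\{\theta,1\}\big).\tag{11}$$

For real $\theta\ge0$, let $M(\theta)=\inf_{\theta'}(\theta v_{\theta'}+u_{\theta'})$. This function is nonnegative, concave and Lipschitz. By (10), at a rational type we have $M(\theta)=\theta v_\theta+u_\theta$, and $v_\theta$ is a supergradient. Supergradients converge to the derivative at points of differentiability. So (11) gives, for almost every $\theta\in(0,1)$,
$$1+\omega+\kappa M(\theta)-D(\theta)M'(\theta)\le r(\omega+\theta).\tag{12}$$
Applying (11) to a rational type $\theta\ge\kappa+1$ gives
$$\kappa M(1)\le\kappa(v_\theta+u_\theta)\le(r-1)(1+\omega).\tag{13}$$

**Solving the constraints.** Let
$$Z(\theta)=1+\omega+\kappa M(\theta)-r(\omega+\theta)-rD(\theta).$$
Then $Z'=\kappa(M'-r)$, and (12) says that $DZ'\ge\kappa Z$. Since $F'/F=1/D$, the function $ZF^{-\kappa}$ is nondecreasing on $[0,1]$.

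We have $Z(0)\ge-(r-1)(1+\omega)$, and (13) gives $Z(1)\le-r\kappa$. Using $F(1)^\kappa=\kappa\Lambda$, we obtain $r\le\Lambda(r-1)(1+\omega)$. Equivalently,
$$r\ge\frac{\Lambda}{\Lambda-1/(1+\omega)}.$$
This proves (b).

Finally, $\Lambda\ge2$ when $\kappa\le2$. By (9), the gap between this bound and $R(\kappa)$ is then at most $\frac{\Lambda\kappa}{(\Lambda-1)^2m}\le\frac4m$. ∎

### 4.3 Proof of Theorem 3.3: No worker is downgraded

Since $z_0=(1,\kappa-1)$, every plan satisfies
$$\kappa-I=x(1-\lambda)+c\,xy+(\kappa-1-c)\,x.\tag{14}$$
For an optimal plan, all three terms are nonnegative. Lemma 3.6 with $\Gamma=\kappa$ proves (a).

Let $V=G(\Pi,1)$, and suppose that $V>0$. Define $P$ by (4), now with $y=1-\eta/c$. For almost every $k$, writing $a=P'(k)$, every optimal plan has
$$x(1-\lambda)=e^{-P},\qquad xy=e^{-(k+1)a},\qquad x\ge e^{-P}\ge V .$$
Since $\int_0^1\big(P+(k+1)P'\big)dk\le2P(1)$, convexity of the exponential gives
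$$\mathbb E\big[e^{-P}+e^{-(k+1)a}\big]\ge2V .$$
Substituting in (14), we get $\kappa-\mathbb E\Psi\ge\kappa V$ when $c\le1$, and $\kappa-\mathbb E\Psi\ge2V$ when $c\ge1$. Both bounds also hold when $V=0$.

For $c\le1$ we have $V\ge1-\operatorname{opt}/c$, so $\mathbb E\Psi\le(\kappa/c)\operatorname{opt}$. Lemma 3.6 gives (b). For $c=\kappa-1$ we have $y=1-q/q_0$, and Lemma 3.6 with a single profile gives (c).

For the converse, the bound $\kappa$ follows from the first instance in Section 4.2. If $C_w=0$, then $\kappa=m$ and the other bound equals $1$. Otherwise choose an AI failure rate $q$ slightly above $q_0$ with $wq<\mu$, and put $\eta=\gamma q>\kappa-1$. Take a worker who cannot detect errors, so that $\phi\equiv0$. This is verification reliability $\alpha=0$ in [12].

Consider two instances. In the first, $C_a=0$. In the second, $C_a$ is chosen so that pure delegation has $0<1-\lambda<\eta-(\kappa-1)$. In both, the worker maximizes the expected fraction of delegated tasks. The outcome distributions agree, so this maximum is the same in both instances.

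In the second instance, delegation strictly harms the institution. The fraction must therefore tend to $0$. In the first instance we then have $L\to\kappa$, while $L^\star\le\eta\,m/(m-1)$. Let $q\downarrow q_0$. ∎

### 4.4 Proof of Theorem 3.4: Highly capable AI

Let $\bar\delta=\frac1\delta\ln\frac1{1-\delta}$, and consider the license policy with $c=1$ and $f=f_\kappa$. If $\operatorname{opt}\le\delta$, then (7) gives $P(1)\le\bar\delta\operatorname{opt}$. Also $P(0+)\ge\min_K\lambda$. By (5), the bound $\chi(X)\le X$, and (6),
$$\mathbb E\Psi\le\frac{\Lambda\bar\delta\operatorname{opt}-\min_K\lambda}{\Lambda-1}.$$
Let $\underline\lambda$ be the expected average of $\min_{A_t}\lambda$. Lemma 3.6 gives
$$L\le\frac{\Lambda\bar\delta L^\star-\underline\lambda}{\Lambda-1}+o(1).$$
Free access gives $L\le m\underline\lambda\le mL^\star$.

At the outset, choose between the license policy and free access with probabilities proportional to $\Lambda-1$ and $1/m$, and announce the choice. The terms in $\underline\lambda$ cancel, and the ratio is $\rho\bar\delta$.

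For the lower bounds, let the delegated workflows of type $\theta$ be
$$q=\varepsilon(1-s),\qquad C=\varepsilon(w+\mu\gamma\theta)s,\qquad s\in[0,1].$$
In these tasks a detected error is always repaired. They belong to the class for small $\varepsilon$. They satisfy (8) with $\Delta=\varepsilon\gamma$ and $1/(1+\omega)=1-1/m$. The arguments of Section 4.2 now give the bound $\rho$ for every policy and the bound $m$ for free access. ∎

### 4.5 Proof of Proposition 3.5: Fixed suspensions

Let $X$ and $H$ be the expected sums of $\lambda$ and $\eta$ over tasks with access. Let $S$ be the expected number of suspended tasks. The expected number of suspensions is $H/\gamma$, and only the last can be cut short. Hence $kH-n\le S\le kH$.

The worker's total normalized loss is $X+S$. She could use a first-best workflow whenever she has access, so $X+S\le\max\{1,k\}\,TL^\star$. Finally,
$$TL=X+H+\kappa S\le(\kappa+1/k)(X+S)+\gamma .\qquad∎$$

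### 4.6 Proof of Lemma 3.6: Reduction

Constants below depend only on the fixed model and policy parameters, and not on the task sequence. Call a plan *$\delta$-feasible* if
$$x\eta\le c\,(x-x^{1+1/k})+\delta .$$
A plan is $0$-feasible exactly when it is feasible.

**Step 1: most blocks are nearly stationary.** Split a block into $J$ equal consecutive sub-blocks. Let $\Pi^{(j)}$ be their average profiles, and let $\Pi$ be the block's average profile. Put
$$\zeta=\frac1J\sum_j\operatorname{dist}(\Pi^{(j)},\Pi),$$
and call the block *regular* if $\zeta\le\sigma^6$.

Embed profiles in the Hilbert space $L^2(S^1)\oplus\mathbb R^2$ using the support function of $K$ and the point $z_0$. This embedding commutes with averaging. Support functions are uniformly bounded and Lipschitz, and $d_H$ is their supremum distance. Hence $\operatorname{dist}=O(\|\cdot\|^{2/3})$.

Fix the task sequence, and choose a uniform task from those covered by blocks. Let $X_i$ be the average profile of the aligned interval of length $J^i$ that contains it. Then $X_J,X_{J-1},\dots,X_0$ is a bounded martingale, so
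$$\sum_{i=1}^J\mathbb E\|X_{i-1}-X_i\|^2=O(1).$$
For random $n$ and a uniform block, it follows that $\mathbb E\zeta=O(J^{-1/3})$. By Markov's inequality, the block is regular with probability $1-o(1)$.

**Step 2: every strategy induces a nearly feasible plan.** Condition on the tasks, the worker's exogenous information, $n$ and $k$. Consider a regular block. Let $x_t$ be the probability of access on its $t$-th task, and let $x$ be the average of the $x_t$. The expected sum of the workflows used with access is $\sum_t x_tz_t$, for some $z_t\in\operatorname{conv}A_t$.

The sequence $x_t$ is nonincreasing. Replacing it by its mean on each sub-block therefore changes this sum by $O(n/J)$. Moving each sub-block's mean of the $z_t$ to a nearest point of $K$ changes it by at most $n\zeta$. By convexity, the sum equals $nxz+o(n)$ for some $z\in K$. In the same way, the tasks without access contribute $n(1-x)z_0+o(n)$.

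So, per task, the worker's expected gain over manual work is $g(x,z)+o(1)$, and the institution's expected loss is $I(x,z)+o(1)$.

Let $\tau\ge1$ be the number of tasks with access. By (3),
$$\gamma N_\tau\le c\,\tau\big(1-(\tau/n)^{1/k}\big)+\sigma n+\gamma .$$
The right side is concave in $\tau$, and $\mathbb E\tau=nx$. Taking expectations shows that $(x,z)$ is $o(1)$-feasible.

**Step 3: the worker can nearly attain $G$ without foresight.** Consider the following strategy in a block. She works manually for the first $J'=\lceil\sigma^2J\rceil$ sub-blocks and computes their average profile $\Pi'$. She then selects an optimal plan $(x',z')$ for $\Pi'$. In a regular block, $\operatorname{dist}(\Pi',\Pi)\le\sigma^4$.

In each later sub-block $j$, her intended workflow on a task minimizes $\langle\vartheta_j,\cdot\rangle$ over that task. Here
$$\vartheta_j=\sum_{J'<l<j}(z^{(l)}-z'),$$
and $z^{(l)}$ is the mean intended workflow in sub-block $l$. She uses the intended workflow while $t\le x'n$ and access lasts. Otherwise she works manually.

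The point $z^{(j)}$ minimizes $\langle\vartheta_j,\cdot\rangle$ over the workflow set of $\Pi^{(j)}$. Therefore
$$|\vartheta_{j+1}|^2\le|\vartheta_j|^2+2|\vartheta_j|\operatorname{dist}(\Pi^{(j)},\Pi')+O(1).$$
We have $|\vartheta_j|=O(J)$, and in a regular block the distances sum to $O(\sigma^4J)$. Summing the inequality gives $|\vartheta_j|=O(\sigma^2J)$. Hence, for every $t\le n$, the first $t$ intended workflows sum to $tz'+O(\sigma^2n)$, counting the initial manual ones.

For $1\le t\le x'n$, feasibility gives $t\eta'\le c\,t(1-(t/n)^{1/k})$. By Kolmogorov's maximal inequality, the probability that (3) fails at any such $t$ is $O(1/(\sigma^2n))=o(1)$. Regularity also implies that the first $t$ manual workflows sum to $tz_0'+o(n)$.

Her gain per task in a regular block is therefore $G(\Pi',k)-o(1)$. By uniform continuity, this equals $G(\Pi,k)-o(1)$, uniformly over $k\ge k_0$ for any fixed $k_0>0$.

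**Step 4: passing to the limit.** Draw the exogenous data, $n$, $k$ and a uniform block. Let $(x,z)$ be the plan that Step 2 assigns to the worker's best response, using $(0,z_0)$ on irregular blocks. Put $Y=G(\Pi,k)-g(x,z)$, which is bounded. Note that $\Pr[k<k_0]\to0$ as $k_0\to0$.

Her best response does at least as well as the strategy of Step 3, so $\mathbb EY\le o(1)$. For $k\ge k_0$, every limit of $\delta$-feasible plans with $\delta\to0$ is feasible. Compactness, continuity of $G$ and Step 2 then show that the negative part of $Y$ tends to $0$ in probability. Hence $Y\to0$ in probability.

Let $\Psi_\delta(\Pi,k)$ be the maximum of $I$ over $\delta$-feasible plans with $g\ge G-\delta$. We have shown that, for each fixed $\delta>0$,
$$L\le\mathbb E\Psi_\delta(\Pi,k)+o(1).$$

If $\Pi_i\to\Pi_\infty$ and $\delta_i\to0$, compactness gives $\limsup_i\Psi_{\delta_i}(\Pi_i,k)\le\Psi(\Pi_\infty,k)$ for every $k>0$. The reverse Fatou lemma, compactness of $\mathcal C$ and continuity of $\Gamma$ now give
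$$\limsup_{\delta\to0}\ \sup_{\Pi\in\mathcal C}\big(\mathbb E_k\Psi_\delta(\Pi,k)-\Gamma(\Pi)\big)\le0 .$$

The random block's profile lies in $\mathcal C$ and is independent of $k$. Thus $L\le\mathbb E\Gamma(\Pi)+o(1)$. Since $\Gamma$ commutes with averaging, the lemma follows. ∎

### 4.7 Proof of Lemma 3.7: Loss bound

Here $y=1-\eta$ and $y_0=1-\eta_0$. Write $I_0=\lambda_0+\eta_0\le\kappa$. We use two elementary inequalities. First, for $y\in[0,1]$,
$$y^k(1-y)\le S_k(y):=\frac{1-y^{2k+1}}{2k+1}.\tag{15}$$
With $y=e^{-2u}$, this is $(2k+1)\sinh u\le\sinh((2k+1)u)$, which follows from convexity. Second, for $\eta\in[0,1]$,
$$1+\eta-\kappa\le(2-\kappa)_+\,\eta.\tag{16}$$

The following comparison allows the manual workflow to be unknown.

**Claim.** Let $(x,z)$ be an optimal plan with $x=y^k>0$, and let $z_1\in K$ have $y_1\le y$. Then some $x'\in[0,1]$ satisfies
$$I\le x'(\lambda_1+\eta_1)+(1-x')I_0.\tag{17}$$
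If $y_1\ge0$, then also $x'\ge y_1^k$ and $x'\eta_1\le S_k(y_1)$.

*Proof.* Let $y(t)=ty_1+(1-t)y_0$ and $x'=\max_{t\in[0,1]}t\,y(t)_+^k$. The workflow $tz_1+(1-t)z_0$ lies in $K$, so $G\ge x'(\lambda_0-\lambda_1)$. Since $I=I_0-G+x(y_0-y)$, it suffices to show that
$$x(y_0-y)\le x'(y_0-y_1).$$

- If $y\le y_0$, then $y=y(t)$ for some $t\in[0,1]$. The left side equals $t\,y(t)^k(y_0-y_1)$, which is at most the right side.
- If $y_1\le y_0<y$, the left side is negative and the right side is nonnegative.
- If $y_0<y_1$, then $x'=(y_1)_+^k\le x$ and $y_0-y\le y_0-y_1<0$, which gives the inequality.

Now let $y_1\ge0$. Taking $t=1$ gives $x'\ge y_1^k$. For a maximizing $t$, put $y'=1-t\eta_1$. Then $y'\ge y(t)$ and $y'\in[y_1,1]$. By (15),
$$x'\eta_1\le(y')^k(1-y')\le S_k(y')\le S_k(y_1).\qquad\square$$

**Part (a).** Let $(x,z)$ be optimal, and let $z^\star$ be a first-best workflow. If $x=0$, then $I\le\kappa$. If $0<x<y^k$, optimality forces $\lambda=\lambda_0$. Both $(0,z)$ and $(y^k,z)$ are then optimal, and $I$ is affine in $x$. So we may assume that $x=y^k>0$.

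If $y^\star\le y$, the Claim with $z_1=z^\star$ gives $I\le I_0\le\kappa$.

If $y^\star>y$, the plan $(x,z^\star)$ is feasible, so $\lambda\le\lambda^\star\le\operatorname{opt}$. Using $\operatorname{opt}\ge1$, then (16), then (15),
$$I\le\operatorname{opt}\cdot\big(\kappa+x(1+\eta-\kappa)\big)\le\operatorname{opt}\cdot\big(\kappa+(2-\kappa)_+\,x\eta\big)\le\operatorname{opt}\cdot\Omega(k).$$

**Part (b).** Now $G>0$, so every optimal plan $(x,z)$ has $x=y^k>0$. Let $z_1$ attain the maximum in (4), and put $x_1=y_1^k$. Then $y_1=e^{-a}$, $x_1(1-\lambda_1)=e^{-P}$ and $\lambda_1,\eta_1<1$.

We first check that $y\ge y_1$. If $\lambda_0=1$, then $z$ also attains the maximum in (4), so $y=y_1$. If $\lambda_0>1$, add the inequalities
$$x(\lambda_0-\lambda)\ge x_1(\lambda_0-\lambda_1),\qquad x_1(1-\lambda_1)\ge x(1-\lambda)$$
to obtain $(\lambda_0-1)(x-x_1)\ge0$.

The Claim therefore applies. Together with $I_0\le\kappa$, $\lambda_1<1$ and (16), it gives
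$$
\begin{aligned}
I&\le x_1(\lambda_1+\eta_1)+(1-x_1)\kappa+(x'-x_1)(\lambda_1+\eta_1-\kappa)\\
&\le\chi(P)+x_1\eta_1+(\kappa-1)(1-x_1)+(2-\kappa)_+\big(S_k(y_1)-x_1\eta_1\big).
\end{aligned}
$$
Substituting
$$x_1\eta_1+1-x_1=\chi((k+1)a),\qquad 1-x_1=\chi(ka),\qquad S_k(y_1)=\frac{\chi((2k+1)a)}{2k+1}$$
gives both lines of (5). ∎

## 5 Conclusions, limitations, and future work

The cost of manual work drives over-delegation in [12], and it also gives the institution a way to limit it. Under free access, the worst-case loss grows with the misalignment $m$. With revocable access, it is controlled by $\kappa$, which can be assessed from manual work before AI is introduced. In the setting of Theorem 3.2, observing verification effort improves the worst-case ratio by at most $4/m$.

The results have four main limits.

- The improvement is large only when $\kappa$ is much smaller than $m$. In the numerical example of [12], manual work fails a quarter of the time, $m\approx6.2$, and $\kappa$ ranges from about $3.1$ to $6.2$. Theorem 3.3 is the more informative result there.
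- The guarantee is a worst-case one. The worker, and the institution when the worker would have verified well anyway, can do worse than under free access.
- We give no useful convergence rate for the license policy. For $\kappa<2$ and finite $m$, a gap of at most $4/m$ in the optimal ratio also remains open.
- We assume commitment, promptly observed outcomes, a worker who does not discount, and no outside access to AI. Skills may change over time, but not in response to the policy.

Natural next steps are to allow discounting and delayed outcomes, and to account for the practice that workers get while their access is suspended.

## References

1. H. Bastani and G. Cachon. The human-AI contracting paradox. Working paper, 2025.
2. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.
3. M. Camara, J. Hartline and A. Johnsen. Mechanisms for a no-regret agent: Beyond the common prior. arXiv:2009.05518.
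4. G. Carroll. Robustness and linear contracts. *American Economic Review*, 2015.
5. S. Chassang. Calibrated incentive contracts. *Econometrica*, 2013.
6. N. Collina, A. Roth and H. Shao. Efficient prior-free mechanisms for no-regret agents. arXiv:2311.07754.
7. A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.
8. J. Gans. A model of artificial jagged intelligence. arXiv:2601.07573.
9. Y. Guo and J. Hörner. Dynamic allocation without money. Working paper, 2020.
10. J. Hartline and T. Roughgarden. Optimal mechanism design and money burning. *STOC*, 2008.
11. W. He, F. Li, J. Li, T. McGovern, J. B. Napp, H. Ye and W. Zheng. Delegation without priors. arXiv:2609.35156.
12. L. Huang, W. Xiao and N. K. Vishnoi. Delegation and verification under AI. *ICML*, 2026. arXiv:2603.02961.
13. M. Jackson and H. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 2007.
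14. A. Kambhampati. Randomization is optimal in the robust principal-agent problem. *Journal of Economic Theory*, 2023.
15. A. Karlin, M. Manasse, L. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.
16. J. Li, N. Matouschek and M. Powell. Power dynamics in organizations. *American Economic Journal: Microeconomics*, 2017.
17. E. Lipnowski and J. Ramos. Repeated delegation. *Journal of Economic Theory*, 2020.
18. Z. Lotker, B. Patt-Shamir and D. Rawitz. Ski rental with two general options. *Information Processing Letters*, 2008.
19. M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.
20. R. Radner. Repeated principal-agent games with discounting. *Econometrica*, 1985.
21. Q. Yin, Z. Su and S. Li. Overcoming the incentive collapse paradox. *ICML*, 2026. arXiv:2603.27049.
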